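# Packing distinct matroid bases and the additive integrality gap of capacitated set packing

Claude

*Autonomous unpublished manuscript*

**Abstract** Martens and Skutella showed that unit upper bounds on the path variables destroy the integrality of maximum flows and make the integral problem APX-hard. We prove that, for packing bases of a matroid, the same bounds cost only a lower order term. For every matroid with integral element capacities, the maximum number $\nu$ of pairwise distinct bases that fit into the capacities satisfies $\nu\ge\nu^*-O(\sqrt{\nu^*}\log^2\nu^*)$, where $\nu^*\ge2$ is the value of the LP relaxation. The error depends on neither the size nor the rank of the matroid. This yields an approximation scheme that, for fixed accuracy, runs in time polynomial in input plus output size.

For the special case of capacitated set packing, we reduce the error to $O(\log\nu^*)$. It is also $O(\log^3k)$ for $k\ge2$ elements, where the previous bound was linear in $k$. We answer the question of Martens and Skutella with an instance whose additive gap is at least one. As a by-product, for fixed $r$, linear programming characterizes the degree sequences of simple $r$-uniform hypergraphs on $n$ vertices up to $O(\log n)$ edges.

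**Keywords** Packing problems · Matroids · Integrality gap · Approximation algorithms · Degree sequences

## 1 Introduction

**Problem definition and notation** Packing $s$-$t$-paths and packing spanning trees are two classical problems whose integral optimum is determined by a linear program. In both, an optimal solution may use the same object many times. Martens and Skutella (2009) introduced the *one-flow problem*, in which no path may carry more than one unit of flow. We study this restriction for spanning trees and, more generally, for the bases of a matroid.

Let $M$ be a matroid with ground set $E$ and set of bases $\mathcal B$, given by an independence oracle. Let $u:E\to\mathbb Z_{\ge0}$ be capacities. We consider the linear program

$$\max\quad |x|:=\sum_{B\in\mathcal B}x_B$$

$$\text{s.t.}\quad \sum_{B\ni e}x_B\le u(e)\quad\forall e\in E\tag{1}$$

$$0\le x_B\le1\quad\forall B\in\mathcal B.\tag{2}$$

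A feasible solution is a *one-packing*. Its *load vector* is $\sum_Bx_B\chi_B$, where $\chi_B$ is the incidence vector of $B$. Integral one-packings are the families of pairwise distinct bases that obey the capacities. We write $\nu^*$ and $\nu$ for the fractional and the integral optimum, and call $\nu^*-\nu$ the *additive integrality gap*. By LP duality,

$$\nu^*=\min_{w\ge0}\Big(\sum_{e\in E}u(e)w_e+\sum_{B\in\mathcal B}\max\{0,1-w(B)\}\Big).\tag{3}$$

Here and below, $w(B)=\sum_{e\in B}w_e$, $[j]=\{1,\dots,j\}$, and logarithms are binary. Since $\nu$ can be exponential in $|E|$, we measure running times in input plus output size.

The following special case is due to Martens and Skutella.

**Capacitated Set Packing Problem**
GIVEN: Positive integers $c_1,\dots,c_k$.
TASK: Find as many pairwise distinct subsets of $[k]$ as possible such that each $i\in[k]$ lies in at most $c_i$ of them.

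Consider a chain of $k$ pairs of parallel arcs, where the $i$th pair has capacities $c_i$ and $\infty$ (equivalently, $2^k$). The subsets of $[k]$ correspond to the $s$-$t$-paths of this chain, and these paths are also its spanning trees. The problem is therefore both a one-flow problem and a one-packing problem in a graphic matroid.

**Related results from the literature** Without the upper bounds in (2), the integral optimum equals the fractional optimum rounded down. This is the theorem of Tutte (1961) and Nash-Williams (1961) for spanning trees, and of Edmonds (1965) for matroids.

Martens and Skutella (2009) prove that capacitated set packing is strongly NP-hard, even if the optimum is polynomially bounded, and that the integral one-flow problem is APX-hard. Their bound on the additive gap is the number of capacity constraints. The argument gives $\nu^*-\nu\le|E|$ for matroids and $\nu^*-\nu\le k$ for capacitated set packing. For the latter problem they exhibit a gap of $1/2$ and ask whether a gap of one or more is possible. We know of no better published bounds. Katona (1966) treats equal capacities in the language of separating systems. Fomin et al. (2021) give parameterized algorithms for finding a small number of dissimilar bases.

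Capacitated set packing is closely related to degree sequences of simple hypergraphs. Recognizing these is NP-complete already for 3-uniform hypergraphs (Deza et al. 2018). Liu (2013) shows that their convex hull contains lattice points that are not degree sequences. For hypergraphs on $n$ vertices with arbitrary edge sizes, Bach et al. (2023) show that an integer point of the convex hull is a degree sequence if its distance from the boundary exceeds $\sqrt n(n+1)^2$.

We use two main ideas from elsewhere. Section 3 adapts the iterated grouping of Karmarkar and Karp (1982) for bin packing, viewed through prefix sums as in Eisenbrand et al. (2013). For bin packing, that method loses $O(\log^2\mathrm{OPT})$ bins, and Hoberg and Rothvoss (2017) reach $O(\log\mathrm{OPT})$ with discrepancy methods. Section 4 relies on the equitability theorem for matroids of Akrami et al. (2025).

**Contribution of this paper** Our main result, Theorem 5.1, shows that the base packing theorem remains asymptotically true for distinct bases. For every matroid and all integral capacities with $\nu^*\ge2$,

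$$\nu\ge\nu^*-O\big(\sqrt{\nu^*}\log^2\nu^*\big).$$

Thus (3) is an asymptotically exact min-max formula for $\nu$, even when $\nu^*$ is far smaller than $|E|$. The rounding is deterministic and does not increase a given nonnegative linear cost. It leads to an approximation scheme, and strong NP-hardness excludes a fully polynomial one unless P = NP.

No such theorem holds for $s$-$t$-paths. Martens and Skutella give a chain with multiplicative gap $11/10$, and parallel copies of it retain this gap at arbitrarily large flow values.

In Sect. 2 we solve the fractional problem and give a capacitated set packing instance with 15 elements and gap at least one. In Sect. 3 we bound the gap of capacitated set packing by $O(\min\{\log\nu^*,\log^3(k+1)\})$ and derive consequences for cut covers and degree sequences. Section 4 gives conditions under which an integral vector is a sum of distinct bases. Section 5 uses them to prove the main result. We do not know whether our upper bounds are tight.

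## 2 The fractional problem and a gap of one

For a positive integer $q$, let $Y_q$ be the set of load vectors of all $x\in[0,1]^{\mathcal B}$ with $|x|=q$.

**Lemma 2.1** *Given $q$, a linear objective, and a list of rational linear inequalities, one can optimize over the points of $Y_q$ that satisfy the inequalities, or decide that there are none. A corresponding $x$ can be listed explicitly. The running time is polynomial in the input size and $q$.*

*Proof* The polytope $\{x\in[0,1]^{\mathcal B}:|x|=q\}$ is integral. Hence linear optimization over $Y_q$ amounts to finding the $q$ cheapest bases. The procedure of Lawler (1972), applied to the greedy algorithm, does this within the stated time. By the equivalence of optimization and separation (Grötschel et al. 1988), we can optimize subject to the additional inequalities. We can also write the optimum as a convex combination of polynomially many points returned by Lawler's procedure, which gives $x$. □

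A one-packing of value $q$ exists exactly if $q\le\nu^*$. Trying $q=1,2,\dots$ therefore determines $\lfloor\nu^*\rfloor$ and a one-packing of this value.

The next proof combines the forcing argument from the hardness proof of Martens and Skutella with a generic choice of weights. Liu (2013) and Bach et al. (2023) construct non-realizable degree vectors in a similar way.

**Proposition 2.2** *There is a capacitated set packing instance with $k=15$ and $\nu^*-\nu\ge1$.*

*Proof* The elements are the edges of the complete graph $K_6$. Let $W$ be the affine space of edge weights $w$ with $w(\delta(v))=1$ for all six stars $\delta(v)$. It contains the constant vector $1/5$.

We first show that the stars are the only sets $S$ with $w(S)=1$ for all $w\in W$. For such a set, $\chi_S=\sum_v\lambda_v\chi_{\delta(v)}$ with $\sum_v\lambda_v=1$. Thus $\lambda_v+\lambda_{v'}\in\{0,1\}$ whenever $v\ne v'$, and any two coefficients differ by $0$ or $1$. Say that $m\le5$ coefficients equal $\alpha+1$ and the others equal $\alpha=(1-m)/6$. For $2\le m\le4$, both $2\alpha$ and $2\alpha+2$ would lie in $\{0,1\}$. For $m\in\{0,5\}$, the sums of two coefficients are not integers. Hence $m=1$, and $S$ is a star.

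We can therefore choose a positive $w\in W$ for which only the stars have weight one. Let $\mathcal L=\{S:w(S)<1\}$ and $c_e=1+|\{S\in\mathcal L:e\in S\}|$. Taking all of $\mathcal L$ and one half of every star shows that $\nu^*\ge|\mathcal L|+3$.

Suppose that a family $\mathcal F$ of $|\mathcal L|+3$ distinct sets obeys the capacities. The total weight of all edges is $3$, so

$$\sum_{S\in\mathcal F}(w(S)-1)\le\sum_ec_ew_e-|\mathcal L|-3=\sum_{S\in\mathcal L}(w(S)-1).$$

The right-hand side is the sum of all negative terms $w(S)-1$. Hence $\mathcal F$ consists of $\mathcal L$ and three sets of weight one. These are stars, and two stars share an edge. The capacity of this edge is exceeded, a contradiction. □

## 3 A logarithmic bound for capacitated set packing

**Theorem 3.1** *Given a capacitated set packing instance and an integer $q$ with $2\le q\le\nu^*$, one can find a feasible family of at least*

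$$q-O\big(\min\{\log q,\ \log^3(k+1)\}\big)$$

*distinct sets in time polynomial in the input size and $q$. In particular, the additive integrality gap is $O(\min\{\log\nu^*,\log^3(k+1)\})$.*

Number the elements so that $c_1\le\dots\le c_k$, and let $C_j=c_1+\dots+c_j$. For weights $x$ on the subsets of $[k]$, define the *prefix loads*

$$\pi_j(x)=\sum_Sx_S\,|S\cap[j]|.$$

We identify a family of distinct sets with its 0/1 weight vector. The first lemma is a well-known transfer argument for degree sequences; see, e.g., Bach et al. (2023).

**Lemma 3.2** *Let $0\le c_1\le\dots\le c_k$ be integers, and let $\mathcal F$ be a family of distinct sets with $\pi_j(\mathcal F)\le C_j$ for all $j$. In polynomial time, $\mathcal F$ can be turned into a family of distinct sets that obeys the capacities. The number of sets and their cardinalities are preserved.*

*Proof* Let $b_i$ be the number of sets containing $i$. Choose the smallest $j$ with $b_j>c_j$, and the largest $i<j$ with $b_i<c_i$. Such an $i$ exists because $\pi_j\le C_j$. All indices strictly between $i$ and $j$ have load equal to capacity. Hence $\pi_l\le C_l-1$ for $i\le l<j$.

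Since $b_i<c_i\le c_j<b_j$, more sets contain $j$ without $i$ than $i$ without $j$. So there is a set $S\in\mathcal F$ with $j\in S$, $i\notin S$, and $S-j+i\notin\mathcal F$. Replace $S$ by $S-j+i$. This preserves all prefix inequalities and reduces the total capacity violation by one. Repeat until no violation remains. □

It thus suffices to round without increasing the prefix loads.

**Lemma 3.3** *Let $x:2^{[k]}\to[0,1]$ be given explicitly and supported on sets with fewer than $2^h$ elements, where $h\ge1$. For $0\le\ell<h$, let $n_\ell\ge1$ be such that $k-j+1\le n_\ell$ whenever a set in the support has at least $2^\ell$ elements in $[j]$. Put $a_\ell=\min\{4(\ell+1)^2,2h\}$. One can compute in polynomial time a subfamily $\mathcal F$ of the support with $\pi_j(\mathcal F)\le\pi_j(x)$ for all $j$ and*

$$|\mathcal F|\ge|x|-O\Big(\sum_{\ell<h}a_\ell\log(2a_\ell n_\ell)\Big).$$

*Proof* Note that $\sum_\ell1/a_\ell\le\pi^2/24+1/2<1$. Put $R_\ell=\lceil\log(4a_\ell n_\ell)\rceil$ and $N_\ell=8a_\ell R_\ell$.

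*Creating slack.* For each $\ell$, list the sets in the support that have at least $2^\ell$ elements. Order them by their $2^\ell$th smallest element, starting with the smallest.

If their total weight is below $N_\ell$, select all of them and put $j_\ell=k+1$. Otherwise select the shortest initial segment of weight at least $N_\ell$, and let $j_\ell$ be the $2^\ell$th smallest element of its last set.

Obtain $x'$ from $x$ by giving weight zero to all sets selected for some $\ell$. This loses weight at most $\sum_\ell(N_\ell+1)$, and it has two effects:

- If $j\ge j_\ell$, then $\pi_j(x')\le\pi_j(x)-2^\ell N_\ell$.
- If $j<j_\ell$, then every set in the support of $x'$ has fewer than $2^\ell$ elements in $[j]$.

The *level* of an index $j$ is the largest $\ell$ with $j_\ell\le j$. The indices without a level form an initial interval, which no remaining set meets. The indices of level $\ell$ form an interval $I_\ell\subseteq\{j_\ell,\dots,k\}$. Hence $|I_\ell|\le n_\ell$. Every remaining set has fewer than $2^{\ell+1}$ elements in $I_\ell$.

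*Halving the number of fractional sets.* Suppose that $t\ge4(h+1)$ sets have weight strictly between zero and one. An *incidence* is a pair consisting of such a set and one of its elements. We choose *checkpoints* in each nonempty $I_\ell$.

If $|I_\ell|\le t/(4a_\ell)$, all indices of $I_\ell$ are checkpoints. Otherwise scan $I_\ell$ in increasing order and count incidences. Whenever the count exceeds $2^{\ell+3}a_\ell$, make the current index a checkpoint and reset the count. Make the last index a checkpoint as well. There are fewer than $2^{\ell+1}t$ incidences in $I_\ell$, so in either case it has at most $t/(4a_\ell)+1$ checkpoints.

Now change only the fractional weights, keeping them in $[0,1]$. Preserve their sum and the prefix loads at all checkpoints. These conditions form at most $t/4+h+1\le t/2$ equations. A basic solution therefore has at most $t/2$ fractional weights. Repeat this step until $t<4(h+1)$, and then delete the remaining fractional sets.

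*Bounding the error.* Consider one round and an index $j\in I_\ell$ that is not a checkpoint. The prefix load is unchanged at the preceding checkpoint, or just before $I_\ell$ if there is no such checkpoint. From there up to $j$ there are at most $2^{\ell+3}a_\ell$ incidences. Hence $\pi_j$ changes by at most $2^{\ell+3}a_\ell$.

A change is possible only when $t<4a_\ell n_\ell$, which holds in at most $R_\ell$ rounds. The total increase of $\pi_j$ is thus at most $2^{\ell+3}a_\ell R_\ell=2^\ell N_\ell$, and the slack covers it. The total loss of weight is at most $\sum_\ell(N_\ell+1)+4(h+1)$. □

The unit upper bounds now work in our favor. They force $n_\ell$ to decrease rapidly, so the higher levels cause errors in only a few rounds.

*Proof of Theorem 3.1* Among all $x:2^{[k]}\to[0,1]$ with $|x|=q$ and $\pi_j(x)\le C_j$ for all $j$, choose one that minimizes $\sum_j\pi_j(x)$. It exists because $q\le\nu^*$, and Lemma 2.1 finds it.

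Suppose that $x_S>0$, and that $T\ne S$ satisfies $|T\cap[j]|\le|S\cap[j]|$ for all $j$. Then $x_T=1$, since otherwise we could move weight from $S$ to $T$ and decrease the objective.

Applied to the proper subsets of $S$, this gives $2^{|S|}\le q$. We may therefore take

$$h=\lfloor\log\min\{k,\log q\}\rfloor+1.$$

Next suppose that $S$ has at least $m=2^\ell$ elements in $[j]$. Then every $m$-subset of $\{j+1,\dots,k\}$ has weight one. Hence $\binom{k-j}{m}\le q$, and so $k-j\le mq^{1/m}$. We may therefore take

$$n_\ell=\min\{k,\ 2^{\ell+1}q^{2^{-\ell}}\}.$$

Apply Lemma 3.3 and then Lemma 3.2. Using $a_\ell\le4(\ell+1)^2$, the loss is

$$O\Big(\sum_{\ell<h}(\ell+1)^2\big(\ell+1+2^{-\ell}\log q\big)\Big)=O(h^4+\log q)=O(\log q).$$

Using $a_\ell\le2h$ and $n_\ell\le k$, it is also $O(h^2\log(4hk))=O(\log^3(k+1))$. □

In the *bounded cut cover problem* of Martens and Skutella, every two of $q$ vertices must be separated by one of $k$ vertex sets, where the $i$th set has size at most $c_i$. The membership patterns of the vertices are then $q$ distinct subsets of $[k]$. The fractional version is feasible exactly if $q\le\nu^*$.

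**Corollary 3.4** *If a bounded cut cover instance with $q\ge4$ vertices is fractionally feasible, it becomes integrally feasible after adding $O(\log\log q)$ cuts of size $O(\log q)$.*

*Proof* Theorem 3.1 assigns distinct patterns to all but $t=O(\log q)$ vertices. Put these $t$ vertices in none of the original sets. Give them distinct nonempty patterns on $\lceil\log(t+1)\rceil$ new sets that contain no other vertices. □

**Corollary 3.5** *Let $2\le r\le n$, and let $b\in\mathbb Z^n$ lie in the convex hull of the degree sequences of simple $r$-uniform hypergraphs on $n$ vertices. Then there is a simple $r$-uniform hypergraph with degrees at most $b$ and at least $\frac1r\sum_ib_i-O(\log^2r\,\log n)$ edges. For fixed $r$, testing the hypothesis and finding the hypergraph take polynomial time.*

*Proof* The hypothesis says that $b=\sum_{|S|=r}x_S\chi_S$ for some $0\le x\le1$. For fixed $r$ this is a linear system of polynomial size. Sort $b$ in nondecreasing order. Apply Lemma 3.3 with $h=\lfloor\log r\rfloor+1$ and $n_\ell=n$, and then Lemma 3.2 with capacities $b$. □

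## 4 Decomposing a vector into distinct bases

Lemma 3.2 is not available in an arbitrary matroid, because replacing one element by another need not preserve a basis. We use symmetric exchanges instead.

Let $P$ be the base polytope of $M$, and let $p$ be a positive integer. We need four known facts. The first three, with algorithms polynomial in the input size and $p$, follow from the theory of matroid union and polymatroid intersection (see Schrijver 2003).

**(F1)** Every integral vector in $pP$ is the sum of the incidence vectors of $p$ bases.

**(F2)** For $y\in pP$, $S\subseteq E$, and a cost vector $\gamma$, there is an integral $z\in pP$ with $\lfloor y\rfloor\le z\le\lceil y\rceil$, $z(S)\ge\lfloor y(S)\rfloor$, and $\gamma^\top z\le\gamma^\top y$. Indeed, imposing integral bounds on a laminar family of sets preserves the integrality of $pP$.

**(F3)** For bases $B,B'$ and $X\subseteq B\setminus B'$, there is $Y\subseteq B'\setminus B$ such that $(B\setminus X)\cup Y$ and $(B'\setminus Y)\cup X$ are bases (Brylawski 1973; Greene 1973).

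**(F4)** If the ground set of a matroid can be partitioned into $p$ bases, then for every subset $S$ there is such a partition in which each basis contains $\lfloor|S|/p\rfloor$ or $\lceil|S|/p\rceil$ elements of $S$ (Akrami et al. 2025).

We apply (F4) to overlapping bases by replacing elements with parallel copies. We need it only for $|S|=2p$, where existence directly gives an algorithm. For each pair in $S$, use matroid partitioning to test whether some partition has a basis meeting $S$ in exactly this pair. Remove such a basis and continue with the rest.

In this section, fix an integer $q\ge2$ and put

$$d=\lceil\log q\rceil+2.$$

We consider a list of $p$ bases, possibly with repetitions, and a set $\mathcal N$ of forbidden bases, with $p+|\mathcal N|\le q$. An entry of the list *clashes* if it equals another entry or belongs to $\mathcal N$.

**Lemma 4.1** *Two entries $B,B'$ with $|B\setminus B'|\ge d$ can be replaced by two bases with the same sum of incidence vectors such that neither new entry clashes.*

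*Proof* Fix a $d$-subset $X_0$ of $B\setminus B'$. For each $X\subseteq X_0$, (F3) gives bases $C=(B\setminus X)\cup Y$ and $C'=(B'\setminus Y)\cup X$. They differ, since each element of $X_0$ lies in exactly one of them.

Each of $C$ and $C'$ determines $X$. Hence at most $2q$ choices of $X$ produce a basis that occurs in the list or in $\mathcal N$. There are $2^d\ge4q$ choices in all, and we can try each of them. □

We call this replacement a *long exchange*. It creates no new clash. If $B$ was clashing, it reduces the number of clashing entries.

**Lemma 4.2** *Let $z\in pP$ be integral, and let $\mathcal N$ be a set of bases with $p+|\mathcal N|\le q$. Suppose that one of the following holds.*

(a) $\sum_{e\in E}\min\{z_e,p-z_e\}\ge2dp$.

(b) *There is a set $L\subseteq E$ such that $z(L)\ge2p$, $z_e\le\sqrt p/(9d)$ for all $e\in L$, and $|B\cap L|\le1$ for all $B\in\mathcal N$.*

*Then $z$ is the sum of the incidence vectors of $p$ distinct bases outside $\mathcal N$. These bases can be found in time polynomial in $|E|$ and $q$.*

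*Proof* Suppose that (a) holds, and start with any list given by (F1). For each entry $B$, summing over all entries $B'$ gives

$$\sum_{B'}|B\,\triangle\,B'|=\sum_{e\in B}(p-z_e)+\sum_{e\notin B}z_e\ge2dp.$$

So some entry $B'$ has $|B\setminus B'|\ge d$. This remains true after every long exchange, and thus long exchanges remove all clashes.

Now suppose that (b) holds, and put $\tau=\sqrt p/(9d)$. Since $\tau\le p/2$, we may assume $z(L)<2dp$, as otherwise (a) applies. Replace each element $e$ by $z_e$ parallel copies, and mark $2p$ copies of elements of $L$. By (F1) and (F4), we obtain a list with sum $z$ in which every entry contains two marked copies. These copies belong to two different elements of $L$. We call this pair of elements the *tag* of the entry.

An entry is *small* if it has at most $4d$ elements in $L$, and *large* otherwise. In any list with sum $z$, more than $p/2$ entries are small. A small entry is *bad* if its tag is contained in another small entry. We first eliminate the bad entries.

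*Choosing three entries.* Call two small entries $B,B'$ *linked* if some small entry meets both $B\cap L$ and $B'\cap L$. A small entry is linked to at most $(4d\tau)^2=16p/81$ entries, including itself.

Let $B_1$ be bad. Since $32/81<1/2$, we can choose small entries $B_2,B_3$ such that no two of $B_1,B_2,B_3$ are linked. In particular, the sets $B_i\cap L$ are pairwise disjoint. Let $\{a_i,b_i\}$ be the tag of $B_i$.

*Splitting the bad tag.* We replace these entries by three bases with the same sum. Each new basis will contain exactly two of the six tag elements, and $a_1,b_1$ will lie in different bases.

By (F3), move $b_1$ from $B_1$ to $B_2$ in exchange for one element. If that element is $a_2$ or $b_2$, we are done. Otherwise $a_1$ is now the only tag element in the first basis, and the second basis has three.

By (F3) again, move $b_3$ from the third basis to the first, in exchange for an element $e$. If $e\ne a_1$, the tag elements in the first and third basis are $\{a_1,b_3\}$ and $\{a_3\}$. If $e=a_1$, they are $\{b_3\}$ and $\{a_1,a_3\}$. In both cases, keep the basis containing $a_1$. The other two bases contain four tag elements together, and (F4) rearranges them so that each contains two. The resulting pairs are the new tags.

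*Counting bad entries.* Every element of $L$ lies in at most one of the three new entries. So a new entry can be bad only because of a small entry that was not changed.

- A tag with elements from two different $B_i$ lies in no unchanged small entry, because the $B_i$ were not linked.
- If the old tag of $B_2$ or $B_3$ survives and its new owner is bad, then its old owner was bad.
- Suppose that the tag of an unchanged small entry lies in a new entry. Both of its elements then come from the same $B_i$, again because the $B_i$ were not linked. So this entry was already bad.

The tag of the bad entry $B_1$ has disappeared. Hence the number of bad entries has decreased, and after at most $p$ steps there are none.

*Removing the remaining clashes.* Every entry now has at least two elements in $L$, so none belongs to $\mathcal N$. No small entry is repeated, since it would be bad. Thus every clashing entry $B$ is large. For such an entry, and any list with sum $z$,

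$$\sum_{B'}|B\setminus B'|\ge\sum_{e\in B\cap L}(p-z_e)>2dp.$$

So a long exchange is available for $B$. Long exchanges create no new clashes, and hence at most $p$ of them finish the construction. □

## 5 Rounding in arbitrary matroids

**Theorem 5.1** *Let $x$ be an explicitly given one-packing of integral value $q\ge2$ in a matroid with integral capacities. Let $\gamma\ge0$ be a cost vector on $E$. One can find in polynomial time an integral one-packing with at least*

$$q-O\big(\sqrt q\,\log^2q\big)$$

*bases and total cost at most $\sum_Bx_B\gamma(B)$. The hidden constant is absolute.*

The proof splits $x$ into two parts. For bases with at least two lightly loaded elements, we round only their total load vector and then decompose it by Lemma 4.2. The other bases are rounded individually, by a linear program whose vertices are almost integral. Both parts are rounded together so that they share the capacities correctly.

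*Proof* We may assume $q\ge16$. Let $d=\lceil\log q\rceil+2$, let $y$ be the load vector of $x$, and put

$$V=\sum_{e\in E}\min\{y_e,q-y_e\}.$$

*Step 1: The case $V\ge5dq$.* Let $R=\{e:y_e\le q/2\}$. Apply (F2) to $y$ and $R$, obtaining an integral $z\in qP$. Then $z\le\lceil y\rceil\le u$. Since $z(E)=y(E)$,

$$z(R)+\sum_{e\notin R}(q-z_e)=V+2\big(z(R)-y(R)\big)\ge V-2\ge4dq.$$

Each individual term on the left is at most $\lceil q/2\rceil$, and hence at most $2\min\{z_e,q-z_e\}$. So Lemma 4.2(a) applies with $p=q$ and $\mathcal N=\emptyset$. It gives $q$ distinct bases of the required cost.

From now on, assume $V<5dq$.

*Step 2: Choosing the light elements.* Put $U=\{e:y_e\ge q-\sqrt q\}$, and initially $L=\{e:y_e\le\sqrt q\}$. At most $V/\sqrt q\le5d\sqrt q$ elements lie outside $U\cup L$.

For the current set $L$, call a basis *wide* if $|B\cap L|\ge2$, and *narrow* otherwise. Let

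$$f=\sum_{B\text{ wide}}x_B\qquad\text{and}\qquad g=\sum_{B\text{ wide}}x_B\chi_B.$$

Then $g(L)\ge2f$. We stop as soon as one of the following holds:

(i) $f\le400d^2\sqrt q$;

(ii) $g(L)\ge2df$;

(iii) $g_e\le\sqrt f/(20d)$ for all $e\in L$.

Otherwise we remove from $L$ an element $e$ violating (iii), and recompute $f$ and $g$.

A removal decreases $g(L)$ by at least $g_e$. Since (ii) fails before the removal, $\sqrt{g(L)}$ decreases by at least

$$\frac{g_e}{2\sqrt{g(L)}}>\frac1{40d\sqrt{2d}}.$$

If any removal occurs, then initially $\sqrt{g(L)}<\sqrt{2dq}$. So there are at most $80d^2\sqrt q$ removals. For the final set $L$, the set $H=E\setminus(U\cup L)$ therefore satisfies

$$|H|\le85d^2\sqrt q.\tag{4}$$

*Step 3: A linear program for both parts.* If (i) holds, put $p=0$ and $z^0=0$. Otherwise put $p=\lfloor f\rfloor$ and $z^0=(p/f)g$. In both cases $z^0\in pP$. Let $\mathcal A$ be the set of narrow bases in the support of $x$. Consider

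$$\begin{aligned}
\min\quad&\gamma^\top z+\sum_{B\in\mathcal A}\xi_B\gamma(B)\\
\text{s.t.}\quad&z_e+\sum_{B\in\mathcal A:\,e\in B}\xi_B\le u(e)\qquad\forall e\in L\cup H\\
&z(L)=z^0(L),\qquad\sum_{B\in\mathcal A}\xi_B=q-f\\
&z\in pP,\qquad z\le\lceil z^0\rceil,\qquad0\le\xi\le1.
\end{aligned}$$

The point $(z^0,x|_{\mathcal A})$ is feasible and costs at most $\gamma^\top y$. Compute an optimal vertex $(z,\xi)$ by the ellipsoid method. Let $s$ and $t$ be the numbers of non-integral coordinates of $z$ and of $\xi$, respectively.

We bound $t$ by a counting argument familiar from iterative rounding (Lau et al. 2011). Restricted to the non-integral coordinates, the tight constraints have rank $s+t$. The bounds on single variables are integral and contribute nothing. The other constraints contribute as follows.

- By standard uncrossing, the tight constraints $z(S)=p\cdot\operatorname{rank}(S)$ are spanned by those of a chain. The successive differences of this chain are disjoint, and $z$ has an integral sum on each. Each difference therefore has either no non-integral coordinate or at least two. These constraints contribute at most $s/2$.
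- The capacity constraints for $e\in L$ involve pairwise disjoint sets of variables, because the bases in $\mathcal A$ are narrow. A tight one contains either no non-integral variable or at least two. These constraints contribute at most $(s+t)/2$.
- There are $|H|+2$ remaining constraints.

Thus $s+t\le s/2+(s+t)/2+|H|+2$, which gives $t\le2|H|+4$. The set $\mathcal N=\{B\in\mathcal A:\xi_B=1\}$ satisfies

$$q-f-2|H|-4\le|\mathcal N|\le q-f.\tag{5}$$

*Step 4: Decomposing the wide part.* If $p=0$, we keep just $\mathcal N$. Otherwise apply (F2) to $z$ and $L$, obtaining an integral $z'\in pP$. It satisfies

$$z'\le\lceil z\rceil\le\lceil z^0\rceil,\qquad z'(L)\ge\lfloor z^0(L)\rfloor,\qquad\gamma^\top z'\le\gamma^\top z.$$

For $e\in L\cup H$, the capacity left by $\mathcal N$ is an integer that is at least $z_e$. Hence it is at least $z'_e$.

We check that Lemma 4.2 applies to $z'$ and $\mathcal N$. By (5), $p+|\mathcal N|\le q$. Recall that $f>400d^2\sqrt q$.

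If (ii) holds, then $z'(L)\ge2dp$, and $z'_e\le\lceil\sqrt q\,\rceil\le p/2$ for $e\in L$. This gives condition (a).

If (iii) holds, then $z'(L)\ge2p$, and for $e\in L$,

$$z'_e\le\frac{\sqrt f}{20d}+1\le\frac{\sqrt f}{10d}\le\frac{\sqrt p}{9d}.$$

The bases in $\mathcal N$ are narrow, so this gives condition (b).

In either case we obtain $p$ distinct bases outside $\mathcal N$ with sum $z'$.

*Step 5: The remaining capacities.* We now have $p+|\mathcal N|$ distinct bases that obey the capacities on $L\cup H$ and cost at most $\gamma^\top y$. Since $f-p\le400d^2\sqrt q$, (4) and (5) show that their number is at least $q-O(d^2\sqrt q)$.

If necessary, discard bases until at most $q-\sqrt q$ remain. The capacities on $U$ are then obeyed, because $u(e)\ge y_e\ge q-\sqrt q$ for $e\in U$. Discarding bases does not increase the cost, and $q-O(d^2\sqrt q)$ bases remain. □

Taking $q=\lfloor\nu^*\rfloor$ and using Lemma 2.1 gives the bound announced in the introduction.

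**Corollary 5.2** *For every matroid and all integral capacities with $\nu^*\ge2$, one has $\nu\ge\nu^*-O(\sqrt{\nu^*}\log^2\nu^*)$. A packing of this size can be found in time polynomial in the input size and $\nu$.*

**Theorem 5.3** *For every fixed $\epsilon>0$, one can find at least $(1-\epsilon)\nu$ distinct bases obeying the capacities in time polynomial in the input size and $\nu$. Unless* P = NP, *the running time cannot also be polynomial in $1/\epsilon$, even for spanning trees.*

*Proof* Compute $q=\lfloor\nu^*\rfloor\ge\nu$. There is a constant $q_0=q_0(\epsilon)$ such that Theorem 5.1 gives at least $(1-\epsilon)q$ bases whenever $q\ge q_0$.

If $q<q_0$, we solve the problem exactly. For each $t\le q$, we look for distinct bases $B_1,\dots,B_t$. For every pair of indices, guess an element that distinguishes the two bases, and which of them contains it. There are at most $(2|E|+1)^{q_0^2}$ guesses.

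Discard a guess if its requirements are inconsistent, admit no basis for some index, or already exceed a capacity. Each remaining guess specifies a minor of $M$ for every index. Finding bases of these minors within the remaining capacities is a matroid intersection problem, between their direct sum and a partition matroid.

For the last assertion, Martens and Skutella (2009, Theorem 3.4) show that the problem on chains of parallel arcs is strongly NP-hard even if $\nu$ is polynomially bounded. A scheme polynomial in $1/\epsilon$ would solve these instances exactly in polynomial time. □

We end with an open problem. Our only lower bound on the additive gap is the value one from Proposition 2.2. Is the gap of capacitated set packing bounded by a constant, and is the gap for arbitrary matroids polylogarithmic in $\nu^*$?
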